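# ONE DERIVATIVE, ONE SWAP: A SIMPLER PROOF OF MULTIPLICITY BIAS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A world model trained on comparisons between candidate outcomes can learn the wrong law. For Bradley–Terry (BT) training on banks that contain every outcome, Anonymous (2027) computes this law exactly. With three or more outcomes, it is correct only when all outcomes are repeated equally often. We give a simpler proof of this theorem for every batch size and normalization offset. The optimum follows from the sign of one partial derivative, taken at the most overweighted outcome. The recovery criterion follows from swapping the winner of one context and using that $x/(x+R)$ increases with $x$. The swap also settles the two-outcome case and gives a rate for the large-batch limit. The derivative also proves the companion theorem on two model-sampled candidates in one paragraph, without its restriction to symmetric models.

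## 1 INTRODUCTION

Comparison feedback lets a world model learn without being shown outcomes. The model offers candidates, an oracle names the one nearest to what happened, and a BT loss (Bradley & Terry, 1952) favors that candidate over the rest (Bhamidipaty et al., 2026). The main theorem of Anonymous (2027, Theorem 4.1, in full form Theorem A.1) identifies what this loss fits when candidates repeat. We call that work the *source*.

Its proof is already elementary. It converts the comparison weights into a win probability for each pair, splits each pair's loss into an entropy and a Kullback–Leibler (KL) divergence, and checks that one law matches all the odds. It then factors a difference of quadratic denominators to decide when this law is correct. Model-sampled candidates receive a separate and much longer calculation.

> **Research Question**
>
> Can the fitted law be read directly from the gradient, for fixed and sampled candidates alike?

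It can. Each coordinate of the gradient is a positive combination of differences between ratios $r_i/q_i$, where $r$ is the model and $q$ is an explicit vector. At the largest ratio nothing can cancel, so the gradient vanishes only when $r\propto q$. We make two contributions.

- We reprove the multiplicity theorem at full strength with this argument and one swap of winners. The only outside fact we use is that a differentiable convex function is minimized exactly where its gradient vanishes.
- We obtain the two-candidate theorem (Anonymous, 2027, Theorem 4.2) from the same argument, with uniqueness among all full-support laws.

## 2 Related Work

**Comparison feedback.** Both fitted laws below are due to the source, which contains the only earlier proofs that we know. We keep its calculation of the fixed-bank weights and its observation that normalization is a common factor when there are two candidates. It also records the BT gradient, in a separate result proved through the Hessian and coercivity (its Proposition A.2). Pukdee et al. (2026) use a KL decomposition to show that BT recovers a density ratio when winners and losers are independent, as in noise-contrastive estimation (Gutmann & Hyvärinen, 2012). Shi et al. (2026) measure BT distortion in language world models.

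**Paired comparisons.** Our tools are classical, and we claim only their use here. Uniqueness of BT fits goes back to Zermelo (1929) and Ford (1957). Weights that factor into a symmetric matrix and a vector are called quasi-symmetric (Caussinus, 1965), and Hamilton et al. (2023) review the link between BT and detailed balance. Inspecting the largest ratio is the discrete maximum principle, familiar from harmonic functions of Markov chains (Levin et al., 2009, Section 1.5). It is also known that, when preferences follow a BT model, the fitted solution does not depend on how pairs are sampled (Calandriello et al., 2024, Theorem F.7; Chen et al., 2026, Proposition 28). Section 4.2 recognizes the source's example as such a case. Our proofs invoke none of these results.

## 3 Problem Setup

**Outcomes and predictions.** Outcomes $i,j$ range over a finite set $\mathcal Y$ of size $n\ge2$. The true law $p$ has full support, and the model is $r=\mathrm{softmax}(z)$ with $z\in\mathbb R^n$. A distance $d\ge 0$ on $\mathcal Y$ vanishes exactly on equal outcomes.

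**Feedback.** A batch consists of $B\ge1$ independent, identically distributed contexts. Context $b$ has an outcome $Y_b\sim p$ and a bank of $K$ candidates that is independent of $Y_b$.

**Definition 3.1** (Comparisons)**.** *The outcome in the bank nearest to $Y_b$ wins one comparison against each copy of every other outcome in the bank. If distinct outcomes tie for nearest, the context yields no comparison.*

**Pairwise loss.** Let $N_{ij}$ count the comparisons in the batch that $i$ wins against $j$. For an offset $\epsilon\ge0$, the batch is normalized by $D=\epsilon+\sum_{i\ne j}N_{ij}$, with $0/0=0$. The expected BT loss is

$$
\mathcal L(z)=\sum_{i\ne j}A_{ij}\log\bigl(1+e^{z_j-z_i}\bigr),\qquad A_{ij}=\mathbb E\bigl[N_{ij}/D\bigr]. \tag{1}
$$

For fixed weights, $\mathcal L$ is convex because $t\mapsto\log(1+e^t)$ is convex.

**Stationary laws.** When the model samples its own banks, training treats them as data. The expected gradient is then that of (1), with the weights frozen at their current values. A law is *stationary* if this gradient vanishes.

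## 4 Two Fitted Laws from One Derivative

> **Key Findings**
>
> - **Why is the fitted law unique?** At any other law, the most overweighted outcome has a positive partial derivative (Section 4.1).
> - **Why can normalization not cancel the bias?** A loser with more copies takes a larger share of the denominator, unless it already takes all of it (Section 4.1).
> - **What changes with two sampled candidates?** Sampling contributes a symmetric factor, so the same argument applies (Section 4.2).

### 4.1 Fixed Banks: More Copies Take a Larger Share

When the bank contains every outcome, the winner of context $b$ is $Y_b$ itself. Any bias must therefore come from how comparisons are counted.

**Theorem 4.1** (Multiplicity bias; Anonymous, 2027)**.** *Suppose that each bank holds $m_i\ge1$ copies of each outcome $i$, so that $K=\sum_i m_i$. Fix $B\ge1$ and $\epsilon\ge0$, and put $h_i=\mathbb E[1/D\mid Y_1=i]$.*

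*(a) The weights are $A_{ij}=Bp_ih_im_j$, and the unique law minimizing (1) is*

$$
r_i^\star\propto\frac{p_ih_i}{m_i}. \tag{2}
$$

*(b) If $n\ge3$, $B>1$ or $\epsilon>0$, then $r^\star=p$ exactly when all $m_i$ are equal. In the remaining case $(n,B,\epsilon)=(2,1,0)$, $r^\star=p$ for all multiplicities.*

*(c) For $B=1$, $r_i^\star\propto p_i/[m_i(K-m_i+\epsilon)]$. As $B\to\infty$, $r^\star$ tends to the law $r_i^\infty\propto p_i/m_i$, and for every $B$,*

$$
(1+K/B)^{-1}\le r_i^\star/r_i^\infty\le 1+K/B. \tag{3}
$$

*(Proof in Section A.)*

Parts (a) and (b) are the source's full theorem. Part (c) covers the two consequences stated after it and adds the rate (3).

The product $m_jh_i$ explains the bias. When $i$ wins a context, it is the expected share of $D$ taken by that context's copies of $j$. The fitted odds of $i$ against $j$ are the true odds times the ratio of this share to the reverse share.

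For example, take uniform $p$ on $\{1,2,3\}$, bank $(1,2,3,3)$, $B=1$ and $\epsilon=0$. When 1 wins, outcome 3 loses two of three comparisons. When 3 wins, outcome 1 loses one of two. The fitted odds are $\frac23:\frac12=4:3$, and $r^\star=(4,4,3)/11$.

### 4.2 Sampled Banks: Symmetry Need Not Be Assumed

With model-sampled candidates, the weights move with the model. The maximum principle examines one point at a time, so this dependence costs nothing.

**Theorem 4.2** (Two sampled candidates)**.** *Take $\mathcal Y=\{-1,0,1\}$ with absolute distance and $p=(a,1-2a,a)$, where $0<a<\frac12$. Suppose that each bank consists of two independent draws from $r$. For all $B\ge1$ and $\epsilon\ge0$, the only stationary full-support law is*

$$
r^\star=\frac{(a,\ 1-a,\ a)}{1+a}. \tag{4}
$$

*Its central mass exceeds $p_0$ by $2a^2/(1+a)$, so $p$ is not stationary. (Proof in Section B.)*

The source proves uniqueness among laws with $r_{-1}=r_1$. Theorem 4.2 also excludes asymmetric stationary laws. The reason is that a candidate's chance of winning in this example does not depend on which other outcome it faces.

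## 5 Comparison with the Earlier Proofs

Table 1 lists the steps that follow the definition of the loss. Both proofs of Theorem 4.1 begin with the same weight calculation, which the table omits.

Table 1: **Two arguments replace four.**

| Claim | Anonymous (2027) | This paper |
|---|---|---|
| Optimum | Pair win probabilities, entropy–KL split, equality case of Gibbs' inequality, consistency of the odds | Sign of one derivative |
| Recovery of $p$ | Factor a difference of denominators, find its sign, pass to reciprocals | One swap: $x/(x+R)$ increases |
| Large batches | Law of large numbers, dominated convergence | The same swap: $D$ moves by less than $K$ |
| Two candidates | Multinomial gradient field, three auxiliary expectations, binomial conditioning, a scalar equation | The same derivative |

The variable $R$ also occurs in the source, as a factor of its difference of denominators. Reading $R$ as the part of $D$ that a swap leaves unchanged makes the factorization unnecessary.

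> **Takeaway**
>
> For the optimum and the recovery criterion, the saving is a few steps in an already short proof. It is larger for the batch limit, which needs no limit theorem, and largest for sampled candidates, where one paragraph replaces three subsections.

## 6 Conclusion

In both settings, the comparison weights are a symmetric factor times a positive number attached to the winner. The maximum principle forces the fitted law to be proportional to these numbers. For fixed banks, swapping one winner then shows when that law is the truth and how quickly the effect of normalization fades.

## AI Use Statement

An AI system produced the proofs and the text. The proofs have not been formally verified.

## A Proofs for Fixed Banks

### A.1 One Derivative Gives the Optimum

**Lemma A.1** (Maximum principle)**.** *Suppose that $A_{ij}=c_{ij}q_i$ for $i\ne j$, with $q_i>0$ and $c_{ij}=c_{ji}>0$. Then $\nabla\mathcal L(z)=0$ if and only if $r\propto q$.*

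*Proof.* Differentiating (1) gives

$$
\frac{\partial\mathcal L}{\partial z_i}
=\sum_{j\ne i}\frac{A_{ji}r_i-A_{ij}r_j}{r_i+r_j}
=\sum_{j\ne i}\frac{c_{ij}q_iq_j}{r_i+r_j}\left(\frac{r_i}{q_i}-\frac{r_j}{q_j}\right).
$$

If the ratios $r_i/q_i$ are all equal, every term vanishes. Otherwise, take $i$ with the largest ratio. No term is negative and at least one is positive. □

*Proof of Theorem 4.1(a).* Outcome $i$ wins a given context with probability $p_i$ and then beats $m_j$ copies of $j$. Summing over the $B$ contexts,

$$
A_{ij}=Bp_ih_im_j=(Bm_im_j)\cdot\frac{p_ih_i}{m_i}.
$$

By Lemma A.1, the gradient vanishes exactly at the law (2). Since $\mathcal L$ is convex, this law is its unique minimizer. □

### A.2 One Swap Gives Recovery and the Batch Limit

*Proof of Theorem 4.1(b).* Fix $i\ne j$ and swap the winner of the first context between them. The denominator is $m_j+R$ when $Y_1=i$ and $m_i+R$ when $Y_1=j$, where

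$$
R=\sum_{k\ne i,j}m_k+\sum_{b=2}^B(K-m_{Y_b})+\epsilon
$$

is independent of $Y_1$. By (2),

$$
\frac{r_i^\star/p_i}{r_j^\star/p_j}=\frac{m_jh_i}{m_ih_j}
=\frac{\mathbb E\bigl[m_j/(m_j+R)\bigr]}{\mathbb E\bigl[m_i/(m_i+R)\bigr]}. \tag{5}
$$

The laws $r^\star$ and $p$ agree exactly when (5) equals one for every pair. If $n\ge3$, $B>1$ or $\epsilon>0$, then $R>0$ always. The map $x\mapsto x/(x+R)$ is then strictly increasing on $x>0$, so (5) equals one exactly when $m_i=m_j$. In the remaining case $R=0$, and (5) always equals one. □

*Proof of Theorem 4.1(c).* For $B=1$, substitute $h_i=1/(K-m_i+\epsilon)$ in (2). For any $B$, the two swapped denominators differ by less than $K$. Each is at least $B$, because every context yields a comparison. Hence $h_i\le(1+K/B)h_j$ for all $i,j$. By (2), $r_i^\star/r_i^\infty=h_i/\sum_j r_j^\infty h_j$, which gives (3) and the limit. □

## B Proof for Model-Sampled Candidates

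*Proof of Theorem 4.2.* A bank holds a given pair $i\ne j$ with probability $2r_ir_j$. An endpoint beats either opponent exactly when it is the outcome, since the two endpoints tie when the outcome is 0. The center beats an endpoint unless that endpoint is the outcome. Thus $i$ beats $j$ in this bank with probability $q_i$, where $q=(a,1-a,a)$. When a context yields a comparison, it yields only one, so $D=1+W+\epsilon$, where $W$ counts the comparisons of the other contexts. By independence,

$$
A_{ij}=\Bigl(2B\,r_ir_j\,\mathbb E\bigl[(1+W+\epsilon)^{-1}\bigr]\Bigr)\,q_i .
$$

The factor in parentheses is positive and symmetric in $i,j$. Lemma A.1, applied with these weights frozen, shows that $r$ is stationary exactly when $r\propto q$. Normalizing gives (4), and $\frac{1-a}{1+a}-(1-2a)=\frac{2a^2}{1+a}>0$. □
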